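# Sharp Equivalence of Cross-Validated and Asymptotic Tuning of Shrinkage Factors for MVDR Beamforming

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies two criteria for tuning the shrinkage factor of a minimum variance distortionless response (MVDR) beamformer trained on $L$ samples: the leave-one-out cross-validation (LOOCV) cost and its asymptotic estimator (AE). Xie et al. stated that their difference tends to zero for the identity target. Since the costs themselves vanish, we study their ratio. Under the same statistical model, and for general targets, we prove that the ratio is $1+O_P(1/L)$ uniformly in the shrinkage factor. The comparisons known for the corresponding ridge regression criteria stop at order $L^{-1/2}$. For Gaussian data, we obtain a finite-sample second-order expansion with universal constants, valid for every covariance matrix, target and dimension. A central limit theorem shows that no function of the sample covariance matrix approximates the LOOCV cost with relative error $o_P(1/L)$. When the dimension-to-sample ratio tends to one, small shrinkage factors must be excluded, and an example shows that the original statement fails there.

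## I. Introduction

The MVDR beamformer [2] requires the covariance matrix (CM) of the disturbance. When the number of samples $L$ is comparable to the dimension $N$, the sample covariance matrix (SCM) is a poor substitute, and it is commonly shrunk toward a target matrix [3]. The amount of shrinkage must then be inferred from the data.

In [4], Mestre and Lagunas use random matrix theory to estimate the output power of the diagonally loaded beamformer. In [1], Xie, He, Tong, Li and Xi estimate this power by LOOCV and derive an AE that extends [4] to general targets. Their main result [1, Prop. 1] states that, for the identity target and $N/L\to c\in(0,\infty)$,
$$\sup_{\alpha>0}|\mathcal J_{\rm CV}(\alpha)-\mathcal J_{\rm AE}(\alpha)|\xrightarrow{a.s.}0. \tag{1}$$
Under their normalization, both costs are $O(1/N)$ at a fixed $\alpha$. Thus (1) does not control their ratio, which is what matters for tuning.

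In its sidelobe canceller form [5], the beamformer is a ridge regression, and the AE is a variant of generalized cross-validation (GCV) [6]. In [7], [8], LOOCV and GCV are shown to agree up to $o(1)$, uniformly in the penalty. In [9, Prop. 2.1], rotational invariance is used to show that the leverages of a Gaussian design are within $O(\sqrt{\log L/L})$ of their mean. In [10], GCV is compared with the test error at rate $L^{-1/2}$ up to logarithms, under spectral conditions. Resolvent bounds of order $L^{-1/2}$ are derived and applied to GCV in [11]. In [12], LOOCV is shown to fluctuate around the test error at exact order $L^{-1/2}$, so a comparison through the test error cannot improve on this order. We know of no earlier bound of smaller order between the two criteria when $N$ is proportional to $L$.

This paper compares the two costs directly. Its contributions are the following.

- Under the eighth-moment model of [1], and for general targets, the relative difference of the costs is $O_P(1/L)$ uniformly in $\alpha$. For $c\ne1$, this gives (1), with rate $O_P(L^{-2})$.
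- For Gaussian data, we remove all conditions on the CM, the target and the dimension. The error is governed by an observable effective rank, and its leading bias is explicit.
- We find the limiting law of the error and deduce that the rate $1/L$ is optimal among all functions of the SCM.
- We show that (1) is false for $N=L+1$.

Section II introduces the model. Sections III and IV treat general and Gaussian data, respectively. Section V gives two examples, and Section VI concludes. The main proofs are in the appendices.

## II. Problem Formulation

### A. Mathematical Model

The training samples are $x_l=Ae_l\in\mathbb C^N$, $l=1,\dots,L$. The matrix $A\in\mathbb C^{N\times M}$ is deterministic, $M\ge N$, and $R=AA^H\succ0$. All entries of the vectors $e_l$ are independent and identically distributed (i.i.d.), with zero mean and unit variance. The steering vector $s\neq0$ and the target $T\succ0$ are deterministic. For $\alpha>0$, put
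$$X=[x_1,\dots,x_L],\qquad S=\tfrac1LXX^H,\qquad S_l=S-\tfrac1Lx_lx_l^H,$$
$$Q=(S+\alpha T)^{-1},\qquad Q_l=(S_l+\alpha T)^{-1}.$$
The shrinkage factor $\rho$ of [1] corresponds to $\alpha=\rho(L-1)/(L(1-\rho))$.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|Z\|_{(q)}=(\mathbb E|Z|^q)^{1/q}$, and $\langle z\rangle=L^{-1}\sum_lz_l$. The constant $C$ may change between occurrences.

### B. Cost Functions

The two costs of [1] are
$$\mathcal J_{\rm CV}(\alpha)=\frac1L\sum_{l=1}^L\frac{|s^HQ_lx_l|^2}{(s^HQ_ls)^2},\qquad 
\mathcal J_{\rm AE}(\alpha)=\frac{s^HQSQs}{h^2\,(s^HQs)^2},$$
where $h=1-\operatorname{Tr}(SQ)/L$. We study
$$\Delta(\alpha)=\mathcal J_{\rm CV}(\alpha)/\mathcal J_{\rm AE}(\alpha)-1.$$

Both costs are unchanged by $(x_l,s,T)\mapsto(T^{-1/2}x_l,T^{-1/2}s,I)$, and $\Delta$ is unchanged by scaling $s$. In the appendices we therefore take $T=I$ and $\|s\|=1$. In these coordinates, let
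$$G=X^HX/L,\qquad y=X^Hs/\sqrt L,\qquad G_0=G-yy^H=X^H(I-ss^H)X/L.$$
The matrix inversion lemma gives
$$I-\tfrac1LX^HQX=\alpha(G+\alpha I)^{-1},\qquad X^HQs=\sqrt L\,(G+\alpha I)^{-1}y, \tag{2}$$
$$\alpha\, s^HQs=1-y^H(G+\alpha I)^{-1}y=\frac1{1+y^H(G_0+\alpha I)^{-1}y}. \tag{3}$$

## III. LOOCV Versus AE: General Distribution

For $T=I$, the following is the assumption made in [1].

**Assumption 1.**

1. The common law of the entries of $e_l$ is fixed and has a finite eighth moment.
2. $N/L\to c\in(0,\infty)$.
3. The eigenvalues of $T^{-1}R$ lie in a fixed compact subinterval of $(0,\infty)$.

Let $\mathcal A=(0,\infty)$ if $c\ne1$. If $c=1$, let $\mathcal A=[\alpha_0,\infty)$ for any fixed $\alpha_0>0$.

**Proposition 1.** *Under Assumption 1, there are events $\Omega_L$, which almost surely occur for all large $L$, such that*
$$\Big\|1_{\Omega_L}\sup_{\alpha\in\mathcal A}|\Delta(\alpha)|\Big\|_{(4/3)}\le\frac CL. \tag{4}$$
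*In particular, $\sup_{\mathcal A}|\Delta|$ is $O_P(1/L)$ and tends to zero almost surely. On $\Omega_L$, also $\sup_{\mathcal A}\mathcal J_{\rm AE}\le C/(s^HT^{-1}s)$.*

*Proof:* See Appendix A. ∎

**Corollary 1.** *Under Assumption 1, if $\alpha_{\rm CV}$ and $\alpha_{\rm AE}$ minimize the two costs over a common subset of $\mathcal A$, then*
$$\mathcal J_{\rm CV}(\alpha_{\rm AE})=(1+O_P(1/L))\,\mathcal J_{\rm CV}(\alpha_{\rm CV}).$$
*If $T=I$ and $\|s\|^2=N$, then $\sup_{\mathcal A}|\mathcal J_{\rm CV}-\mathcal J_{\rm AE}|$ is $O_P(L^{-2})$ and tends to zero almost surely.*

*Proof:* When $d=\sup_{\mathcal A}|\Delta|<1$, the ratio $\mathcal J_{\rm CV}(\alpha_{\rm AE})/\mathcal J_{\rm CV}(\alpha_{\rm CV})$ lies between $1$ and $(1+d)/(1-d)$. The second claim follows from $\mathcal J_{\rm CV}-\mathcal J_{\rm AE}=\Delta\mathcal J_{\rm AE}$. ∎

## IV. LOOCV Versus AE: Gaussian Distribution

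For the identity target, Assumption 1 excludes a plane-wave interferer of fixed power, which creates an eigenvalue of order $N$. For circular complex Gaussian samples, no spectral condition is needed.

### A. Finite-Sample Expansion

Define
$$D=I-\frac1LX^H\Big(Q-\frac{Qss^HQ}{s^HQs}\Big)X,\qquad v=\frac{X^HQs}{\|X^HQs\|},\qquad\theta=\frac{s^HQSQs}{s^HQs}.$$
By (2) and (3), $D=\alpha(G_0+\alpha I)^{-1}$ and $v=Dy/\|Dy\|$. Also, $D=\alpha(G+\alpha I)^{-1}+\theta vv^H$. Hence $\operatorname{Tr}D=Lh+\theta$ and $0\le\theta\le\|D\|\le1$. Let
$$\nu=\frac{\operatorname{Tr}D}{\|D\|},\qquad \Pi=\frac D{\operatorname{Tr}D}-\frac IL,\qquad\sigma^2=\operatorname{Tr}\Pi^2,$$
$$\beta=3\sigma^2-2v^H\Pi v-\frac{2\theta}{\operatorname{Tr}D}.$$
The scalars $\nu,\sigma,\beta$ depend on the data only through $S$. The definitions give
$$\nu\le L,\quad\operatorname{Tr}\Pi=0,\quad\|\Pi\|\le\frac1\nu,\quad\sigma^2\le\frac1\nu,\quad\frac\theta{\operatorname{Tr}D}\le\frac1\nu,\quad|\beta|\le\frac7\nu. \tag{5}$$

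The fast LOOCV formula of [1] reads $s^HQ_lx_l/(s^HQ_ls)=s^HQx_l/(D_{ll}\,s^HQs)$. Therefore
$$1+\Delta=\Big(1-\frac\theta{\operatorname{Tr}D}\Big)^2\sum_{l=1}^L\frac{|v_l|^2}{(1+L\Pi_{ll})^2}. \tag{6}$$

**Proposition 2.** *There is a universal constant $C_0$ with the following property. Let $x_l\sim\mathcal{CN}(0,R)$, and let $N$, $L\ge2$, $R\succ0$, $T\succ0$ and $s\ne0$ be arbitrary. Given $S$, with probability at least $1-L^{-2}$,*
$$|\Delta(\alpha)-\beta(\alpha)|\le C_0\left(\sqrt{\frac{\log L}{L\,\nu(\alpha)}}+\frac1{\nu(\alpha)^2}\right) \tag{7}$$
*simultaneously for all $\alpha>0$ with $\nu(\alpha)\ge C_0\log L$.*

*Proof:* See Appendix B. ∎

### B. Optimality of the Rate

The bias $\beta$ can be removed using the SCM. The remaining fluctuation cannot.

**Proposition 3.** *Let Assumption 1 hold with circular complex Gaussian samples, and fix $\alpha>0$. For some $\varepsilon>0$, we have $\varepsilon\le L\sigma^2\le1/\varepsilon$ with probability tending to one. The conditional law, given $S$, of*
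$$\frac{\sqrt L\,(\Delta-\beta)}{2\sigma}$$
*converges weakly to $\mathcal N(0,1)$ in probability. Consequently, for any positive statistics $\widehat{\mathcal J}=\widehat{\mathcal J}_L(S)$, even depending on the true $R$, and any $\varepsilon_L\to0$,*
$$\mathbb P\big(|\mathcal J_{\rm CV}(\alpha)/\widehat{\mathcal J}-1|\le\varepsilon_L/L\big)\to0. \tag{8}$$

*Proof:* See Appendix C. ∎

### C. Remarks

*Remark 1:* If $\lambda_i$ are the eigenvalues of $G_0$, then $\nu=\sum_i(\lambda_{\min}+\alpha)/(\lambda_i+\alpha)$. This effective rank is nondecreasing in $\alpha$, and
$$\nu\ge\max(Lh,\ L-N+1).$$
Thus (7) covers every $\alpha>0$ as soon as $L-N+1\ge C_0\log L$, however strong the interference is. This includes sequences with $c=1$.

*Remark 2:* Let $T=I$ and let $s$ be the first coordinate vector. Then $\mathcal J_{\rm CV}$ is the LOOCV error of the ridge regression of the first coordinate on the others, and its GCV error is $(1-\theta/\operatorname{Tr}D)^2\mathcal J_{\rm AE}$. Lemma 1 below gives $\nu\ge L/C$ on $\Omega_L$ for $\alpha\in\mathcal A$ and large $L$. Hence (4) also holds for LOOCV versus GCV in ridge regression, with real or complex data.

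*Remark 3:* The proofs build on known devices. The covariance identity (13) is the one used for cross-validation in [12], [13], and is a form of fluctuation averaging [14]. Related averaging bounds appear in [11]. The Fourier and Duhamel representations follow [15]. Haar rotation of the samples is the device of [9], and the view of GCV as a rotation-invariant LOOCV goes back to [6]. The normal approximation of Laplacian eigenfunctions is due to E. Meckes [16]. The gain here comes from averaging the product of leverage and squared output, instead of bounding each leverage separately.

## V. Analytical Examples

### A. The Unloaded Beamformer

Take Gaussian samples with $2\le N<L$, and let $\alpha\downarrow0$. Then $D$ is a projection of rank $\nu=L-N+1$, $Dv=v$, and $\theta=1$. Thus $\beta=-1/\nu-1/L$.

For a uniform unit vector $u$, the variable $u^HDu$ is $\mathrm{Beta}(\nu,L-\nu)$, with inverse mean $(L-1)/(\nu-1)$. It is independent of $|u^Hv|^2/u^HDu$, whose mean is $1/\nu$. Averaging (6) over rotations of the samples gives
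$$\mathbb E[\Delta(0+)\mid S]=(1-1/\nu)(1-1/L)-1=\beta+\frac1{\nu L}.$$
The order $1/\nu$ of the bias is therefore attained.

### B. The Critical Ratio

**Proposition 4.** *Let $N=L+1\ge3$, $T=I$, $\|s\|^2=N$ and $x_l\sim\mathcal{CN}(0,I)$. Then*
$$\mathbb P\Big(\sup_{\alpha>0}|\mathcal J_{\rm CV}-\mathcal J_{\rm AE}|\ge1\Big)\ge2^{-17}.$$
*Hence (1) fails at $c=1$.*

*Proof:* The kernel of $S_l$ is a uniform two-dimensional subspace. If $P_l$ is the projection onto it, then $s^HP_ls/N\sim\mathrm{Beta}(2,N-2)$. So
$$\mathbb E\mathcal J_{\rm CV}(0+)=\mathbb E(s^HP_ls)^{-1}=(N-1)/N<1.$$

Let $\mu$ be the squared norm of the projection of $s$ onto $\ker S$, and let $t=\operatorname{Tr}S^+$, where $S^+$ is the pseudoinverse. Since $h\sim\alpha t/L$ and $s^HQs\sim\mu/\alpha$ as $\alpha\downarrow0$,
$$\mathcal J_{\rm AE}(0+)=\frac{L^2\,s^HS^+s}{\mu^2t^2}.$$
By unitary invariance, $s^HS^+s=(N-\mu)\,u^H\Lambda^{-1}u$. Here $\Lambda$ holds the nonzero eigenvalues of $S$, $u$ is uniform on the unit sphere of $\mathbb C^L$, and $\mu/N\sim\mathrm{Beta}(1,L)$. These three objects are independent, and satisfy the following bounds.

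- The inverse Wishart mean is $\mathbb Et=L^2$, so $\mathbb P(t\le2L^2)\ge1/2$.
- Given $\Lambda$, the form $u^H\Lambda^{-1}u$ has mean $t/L$ and second moment at most $2t^2/L^2$. By the Paley–Zygmund inequality, it is at least $t/(2L)$ with probability at least $1/8$.
- For $0<x\le1$, $\mathbb P(\mu\le x)=1-(1-x/N)^L\ge x/4$.

Thus $\mathcal J_{\rm AE}(0+)\ge1/(4x^2)$ with probability at least $x/64$. By Markov's inequality, $\mathcal J_{\rm CV}(0+)\ge1/(8x^2)$ with probability at most $8x^2$. Take $x=2^{-10}$. ∎

## VI. Conclusion

We have shown that the LOOCV and AE costs for MVDR beamforming agree to relative order $1/L$, uniformly in the shrinkage factor, and that no statistic of the SCM does better. Small shrinkage factors must in general be excluded when $N/L\to1$. For Gaussian data, an observable effective rank controls the error without any condition on the CM. We have not determined whether the factor $\sqrt{\log L}$ in (7) is necessary, and we have not treated the Tyler-based costs of [1].

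## Appendix A: Proof of Proposition 1

The strategy is to confine the spectrum, replace the resolvents by smooth functions, and average the fluctuations. Constants may depend on the quantities in Assumption 1 and on $\alpha_0$.

Let $x=Ae$ be a sample, and let $F,u,w$ be deterministic. With eight finite moments, [17, Lemma 2.7] gives $\|e^HKe-\operatorname{Tr}K\|_{(4)}\le C\|K\|_F$ for every deterministic $K$. Hence
$$\|x^HFx-\operatorname{Tr}RF\|_{(4)}\le C\|F\|_F,\qquad\|u^Hx\|_{(8)}\le C\|u\|. \tag{9}$$
For $Z=(u^Hx)(x^Hw)(x^HFx-\operatorname{Tr}RF)$, we have
$$\|Z\|_{(2)}\le C\|u\|\|w\|\|F\|_F,\qquad|\mathbb EZ|\le C\|u\|\|w\|\|F\|. \tag{10}$$
The first bound follows from (9) and Hölder's inequality. For the second, put $K=A^Hwu^HA$ and $K'=A^HFA$, and let $e_0$ denote an entry of $e$. Expansion gives
$$\mathbb EZ=\operatorname{Tr}KK'+|\mathbb Ee_0^2|^2\operatorname{Tr}K(K')^{\mathsf T}+(\mathbb E|e_0|^4-2-|\mathbb Ee_0^2|^2)\sum_iK_{ii}K'_{ii}.$$
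Since $K$ has rank at most one, each term is at most $C\|K\|\|K'\|$ in modulus.

**Lemma 1.** *There are constants $0<a<1<b$ such that the following event $\Omega_L$ almost surely occurs for all large $L$:*

1. *$\|S\|\le b$ and $s^HSs\ge a$;*
2. *if $c<1$, then $S_l\succeq aI$ for all $l$;*
3. *if $c>1$, then $G_0\succeq aI$.*

*Proof:* We use [18, Thms. 1.4 and 1.7]. Let $V$ be $n\times M$ with $VV^H=I$. Let $E$ be $M\times k$, with i.i.d. standardized entries having a finite moment of some order above six. If $n/k\to c'\in(0,\infty)$, then almost surely the spectral distribution of $VEE^HV^H/k$ tends to the Marchenko–Pastur law of ratio $c'$, and its norm tends to $(1+\sqrt{c'})^2$.

Taking $V=R^{-1/2}A$ bounds $\|S\|$. The fourth central moment of $s^HSs$ is $O(L^{-2})$, so item 1 follows by the Borel–Cantelli lemma.

For items 2 and 3, we use a small-ball and net argument of the kind in [19]. Let $\zeta$ have i.i.d. standardized entries with bounded fourth moment, and let $V$ have $k$ orthonormal rows. We claim that
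$$\mathbb P(\|V\zeta\|\le\sqrt k/4)\le Ce^{-k/C}. \tag{11}$$
Condition on the positions and values of the entries of modulus above a large constant $K_0$, and let $\zeta'$ be a conditionally independent copy. The entries of $\zeta-\zeta'$ are i.i.d., centered, bounded by $2K_0$, and of variance at least one. By Jensen's inequality, the square of the probability in (11) is at most $\mathbb P(\|V(\zeta-\zeta')\|\le\sqrt k/2)$.

Talagrand's inequality [20, Thm. 2.1.13] says that a convex 1-Lipschitz function of independent complex variables bounded by $2K_0$ is sub-Gaussian about its median, with scale $CK_0$. Since $\mathbb E\|V(\zeta-\zeta')\|^2\ge k$, this proves (11).

Next, suppose that a random matrix $W$ with $d$ columns satisfies $\mathbb P(\|Wu\|\le2\varepsilon\sqrt L)\le Ce^{-L/C}$ for each unit vector $u$, where $\varepsilon<1$. The sphere has an $(\varepsilon/\sqrt b)$-net of at most $(3\sqrt b/\varepsilon)^{2d}$ points. Hence there is $\varepsilon'>0$, depending only on $\varepsilon,b,C$, such that for $d\le\varepsilon'L$,
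$$\mathbb P\Big(\|W\|\le\sqrt{bL},\ \min_{\|u\|=1}\|Wu\|<\varepsilon\sqrt L\Big)\le Ce^{-L/C}. \tag{12}$$

*Case $c<1$.* Fix $t\in(c,1)$ and $l$. Let $S'$ be the contribution to $S_l$ of the samples with index at most $tL$, and let $X'$ contain the other samples in $S_l$. By the Marchenko–Pastur law and interlacing, there is $a_1>0$ such that $S'$ has $o(L)$ eigenvalues below $a_1$, almost surely and uniformly in $l$.

Let $V_0$ hold orthonormal eigenvectors for the $\lfloor\varepsilon'L\rfloor$ smallest eigenvalues of $S'$. Given $S'$, (11) with $V=I$ shows that (12) applies to $W=(X')^HV_0$. Write a unit vector as $u=V_0u_1+u_2$ with $V_0^Hu_2=0$. Outside the exceptional events,
$$u^HS_lu\ge\max\big\{a_1\|u_2\|^2,\ (\varepsilon\|u_1\|-\sqrt b\|u_2\|)_+^2\big\}.$$
The right side is bounded below. A union bound over $l$ in (12) gives item 2.

*Case $c>1$.* Split $X$ into a fixed number $J$ of blocks $X_j$, each with at most $\varepsilon'L$ columns. Let $P_j$ project onto the orthogonal complement of $s$ and the other blocks. The matrix $P_jA$ is independent of $X_j$, and has at least $N-1-L$ singular values bounded below by a positive constant. By (11), the bound (12) applies to $W=P_jX_j$.

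A unit vector $u\in\mathbb C^L$ has a block with $\|u_j\|^2\ge1/J$. Outside the exceptional events, $u^HG_0u\ge\|P_jX_ju_j\|^2/L\ge\varepsilon^2/J$. This gives item 3. ∎

Below, $|z|_*$ denotes $\sup_{\alpha\in\mathcal A}|z(\alpha)|$.

**Lemma 2.** *Let $f_\alpha$ be smooth real functions supported in a fixed compact interval, with derivatives of orders zero to three bounded uniformly in $\alpha$. Put*
$$p_l=|s^Hf_\alpha(S_l)x_l|^2,\qquad\xi_l=\tfrac1L\big(x_l^Hf_\alpha(S_l)x_l-\operatorname{Tr}Rf_\alpha(S_l)\big).$$
*Then*
$$\big\||p_l|_*\big\|_{(4)}\le C,\qquad\big\||\xi_l|_*\big\|_{(4)}\le\frac C{\sqrt L},\qquad\big\||\langle\xi\rangle|_*\big\|_{(2)}+\big\||\langle p\xi\rangle|_*\big\|_{(2)}\le\frac CL.$$

*Proof:* Write $f_\alpha(\lambda)=\int\hat f_\alpha(t)e^{it\lambda}dt$, where $|\hat f_\alpha(t)|\le C(1+|t|)^{-3}$ uniformly in $\alpha$. The first two bounds follow from (9) and Minkowski's inequality.

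For $t\in\mathbb R^3$ and Hermitian $H$, define
$$Z_t(x,H)=\tfrac1L(s^He^{it_1H}x)(x^He^{it_2H}s)\big(x^He^{it_3H}x-\operatorname{Tr}Re^{it_3H}\big).$$
Then
$$|\langle p\xi\rangle|_*\le C\int\Big|\frac1L\sum_lZ_t(x_l,S_l)\Big|\prod_{j=1}^3(1+|t_j|)^{-3}\,dt.$$
It suffices to bound the mean-square norm of the inner average by $C(1+\|t\|)/L$.

Let $\mathbb E_l$ integrate over $x_l$, and put $Y_l=(1-\mathbb E_l)Z_t(x_l,S_l)$. By (10),
$$|\mathbb E_lZ_t(x_l,S_l)|\le C/L,\qquad\|Y_l\|_{(2)}\le C/\sqrt L.$$
For $k\ne l$, define $Y_{lk}$ by replacing $S_l$ with $S_{lk}=S_l-x_kx_k^H/L$ in $Y_l$. Duhamel's formula gives, for real $r$,
$$e^{irS_l}-e^{irS_{lk}}=\frac iL\int_0^re^{i(r-\tau)S_l}x_kx_k^He^{i\tau S_{lk}}\,d\tau.$$
Since $x_k$ is independent of $S_{lk}$, (9) yields
$$\mathbb E\|e^{irS_l}-e^{irS_{lk}}\|_F^2\le Cr^2,\qquad\mathbb E\|(e^{irS_l}-e^{irS_{lk}})s\|^2\le Cr^2/L.$$
Change the three factors of $Z_t$ one at a time, and apply (10) to $x_l$. This gives $\|Y_l-Y_{lk}\|_{(2)}\le C\|t\|/L$.

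The variable $Y_{lk}$ does not involve $x_k$, and $\mathbb E_lY_l=\mathbb E_lY_{lk}=0$. The same holds with $k$ and $l$ exchanged. Therefore
$$\mathbb EY_l\overline{Y_k}=\mathbb E(Y_l-Y_{lk})\overline{(Y_k-Y_{kl})}. \tag{13}$$
Summing gives $\mathbb E|\sum_lY_l|^2\le C(1+\|t\|^2)$, as required. For $\langle\xi\rangle$, omit the two linear factors of $Z_t$ and use (9). ∎

We now prove Proposition 1. Put $\omega=\alpha$ if $c>1$, and $\omega=1+\alpha$ otherwise. On $\Omega_L$, the spectra of $S$ and all $S_l$ lie in
$$\mathcal K=\begin{cases}[a,b],&c<1,\\ [0,b],&c=1,\\ \{0\}\cup[a,b],&c>1.\end{cases}$$
In the last case this holds because $G\succeq G_0\succeq aI$, and principal submatrices of $G$ inherit the bound.

Choose $f_\alpha$ as in Lemma 2 and equal to $\omega/(\lambda+\alpha)$ on $\mathcal K$. For $c\le1$, multiply this function by a fixed cutoff supported in $[a/2,b+1]$ or $[-\alpha_0/2,b+1]$, respectively. For $c>1$, use the first cutoff, and add a fixed bump supported in $[-a/2,a/2]$ with value one at zero.

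From now on, work on $\Omega_L$. The matrices $F=\omega Q=f_\alpha(S)$ and $F_l=\omega Q_l=f_\alpha(S_l)$ have bounded norms. Put
$$m=s^HFs,\qquad\kappa_l=\omega+x_l^HF_lx_l/L.$$
The matrix inversion lemma and (2) give
$$F_l-F=\frac{F_lx_lx_l^HF_l}{L\kappa_l},\qquad Qx_l=\frac{F_lx_l}{\kappa_l},\qquad\frac\omega{\kappa_l}=\alpha[(G+\alpha I)^{-1}]_{ll}. \tag{14}$$
In particular $h=\omega\langle\kappa^{-1}\rangle$, and
$$m^2\mathcal J_{\rm CV}=\Big\langle p\Big(1+\frac p{L\kappa m}\Big)^{-2}\Big\rangle,\qquad m^2\mathcal J_{\rm AE}=\frac{\langle p\kappa^{-2}\rangle}{\langle\kappa^{-1}\rangle^2}. \tag{15}$$

Three bounds hold uniformly in $\alpha\in\mathcal A$.

- $\kappa_l\asymp1+\alpha$. For $c\le1$, use $\|x_l\|^2\le bL$. For $c>1$, (14) gives $a+\alpha\le\kappa_l\le b+\alpha$.
- $m\asymp1$. For $c\le1$, $m\ge1/b$. For $c>1$, (3) gives $m\ge1/(1+b/a)$.
- $\langle p\rangle\asymp1$. By (14), $\langle p\rangle\asymp(1+\alpha)^2s^HQSQs$. On $\mathcal K$ we have $(1+\alpha)^2\lambda/(\lambda+\alpha)^2\asymp\lambda$, so $\langle p\rangle\asymp s^HSs$.

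It follows that $\mathcal J_{\rm AE}\asymp1$. Undoing the normalization of $s$ proves the last claim of the proposition.

Let $\eta_l=\kappa_l/\langle\kappa\rangle-1$, so that $\langle\eta\rangle=0$ and $1+\eta_l\asymp1$. By (14), $|\operatorname{Tr}R(F_l-F)|\le C$. Hence
$$\eta_l=(\xi_l-\langle\xi\rangle)/\langle\kappa\rangle+O(1/L).$$
Taylor expansion of (15) gives
$$m^2\mathcal J_{\rm CV}=\langle p\rangle+O(\langle p^2\rangle/L),\qquad m^2\mathcal J_{\rm AE}=\langle p\rangle-2\langle p\eta\rangle+O(\langle(1+p)\eta^2\rangle).$$
Consequently,
$$|\Delta|\le C\big(|\langle p\xi\rangle|+|\langle\xi\rangle|+\langle(1+p)\xi^2\rangle+\langle1+p^2\rangle/L\big).$$
Lemma 2 and Hölder's inequality now give (4). Finally, $\mathbb P(\Omega_L,\ |\Delta|_*>\varepsilon)\le C(\varepsilon L)^{-4/3}$ is summable, which gives almost sure convergence. ∎

## Appendix B: Proof of Proposition 2

All constants in this appendix are universal. Let $U=[u_1,\dots,u_L]$ be an independent Haar unitary matrix. The matrix $XU$ has the same law and the same SCM as $X$. We may therefore fix $X$, with $y\ne0$, and replace $(\Pi,v)$ in (6) by $(U^H\Pi U,U^Hv)$. We treat a fixed $\alpha$ first and then use a net.

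Put $\delta_l=Lu_l^H\Pi u_l>-1$. Fix a smooth bounded function $\phi$, with bounded derivatives, that equals $(1+\delta)^{-2}$ for $\delta\ge-1/2$. Define
$$\Psi=\sum_l|u_l^Hv|^2(\phi(\delta_l)-1).$$
If all $\delta_l\ge-1/2$, then (6) becomes
$$1+\Delta=(1-\theta/\operatorname{Tr}D)^2(1+\Psi). \tag{16}$$

Haar measure on the unitary group satisfies a logarithmic Sobolev inequality with constant $C/L$ for the Frobenius metric [21]. By the moment bound of [22], every Lipschitz function $f$ therefore satisfies
$$\|f-\mathbb Ef\|_{(q)}\le C\sqrt{q/L}\ \big\|\|\nabla f\|_F\big\|_{(q)},\qquad q\ge2. \tag{17}$$
The gradient along the group is bounded by the Euclidean gradient.

**Lemma 3.** *Fix $\alpha$ with $\nu\ge C_0\log L$. With probability at least $1-(L+1)L^{-20}$, all $\delta_l\ge-1/4$ and*
$$|\Psi-3\sigma^2+2v^H\Pi v|\le C\Big(\sqrt{\frac{\log L}{L\nu}}+\frac1{\nu^2}\Big). \tag{18}$$

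*Proof:* Define
$$r_l=\sqrt L\,|u_l^Hv|,\qquad\psi_l=\sqrt\nu\,(\sqrt{1+\delta_l}-1),\qquad z_l=\sqrt{L\nu}\,\|\Pi u_l\|.$$
Each is $\sqrt L$-Lipschitz in $u_l$. This follows from (5) and $\sqrt{1+\delta_l}=\sqrt{L/\operatorname{Tr}D}\,\|D^{1/2}u_l\|$.

Each also has second moment at most one. Indeed, $\mathbb Er_l^2=1$, $\mathbb Ez_l^2=\nu\sigma^2$, $|\psi_l|\le\sqrt\nu|\delta_l|$, and $\mathbb E\delta_l^2=L\sigma^2/(L+1)$. By (17),
$$\|r_l\|_{(q)}+\|\psi_l\|_{(q)}+\|z_l\|_{(q)}\le C\sqrt q,\qquad\|\delta_l\|_{(q)}\le Cq/\sqrt\nu. \tag{19}$$

Take $q=20\log L$. The event $\delta_l<-1/4$ implies $|\psi_l|>\sqrt\nu/8$. By (19) and Markov's inequality, it has probability at most $L^{-20}$ if $C_0$ is large.

Next, $\Gamma=\langle1+r^8+\psi^8+z^8\rangle^{1/8}$ is $CL^{3/8}$-Lipschitz in $U$ and has bounded mean. By (17), $\|\Gamma\|_{(3q)}\le C+C\sqrt q\,L^{-1/8}\le C$. Since $|\phi(\delta_l)-1|\le C\min(1,|\delta_l|)\le C|\psi_l|/\sqrt\nu$, differentiation gives
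$$\|\nabla\Psi\|_F^2\le\frac C\nu\langle r^2\psi^2+r^4z^2\rangle\le\frac{C\Gamma^6}\nu.$$
By (17) and Markov's inequality, $|\Psi-\mathbb E\Psi|\le C\sqrt{q/(L\nu)}$ except with probability $L^{-20}$.

It remains to compute $\mathbb E\Psi$. For a uniform unit vector $u\in\mathbb C^L$, the matrix $\mathbb E(uu^H)^{\otimes k}$ is the sum of the $k!$ permutation operators divided by $L(L+1)\cdots(L+k-1)$. Since $\operatorname{Tr}\Pi=0$, this gives
$$\mathbb Er_l^2\delta_l=\frac{L\,v^H\Pi v}{L+1},\qquad\mathbb Er_l^2\delta_l^2=\frac{L^2(\sigma^2+2v^H\Pi^2v)}{(L+1)(L+2)}, \tag{20}$$
$$|\mathbb Er_l^2\delta_l^3|\le|2\operatorname{Tr}\Pi^3+3\sigma^2v^H\Pi v+6v^H\Pi^3v|\le C\nu^{-2}.$$
Use $\phi(\delta)-1=-2\delta+3\delta^2-4\delta^3+O(\delta^4)$, together with (5) and (19). We obtain $\mathbb E\Psi=3\sigma^2-2v^H\Pi v+O(\nu^{-2})$. ∎

To obtain uniformity, work in an eigenbasis of $G_0$. The eigenvalues of $D/\operatorname{Tr}D$ and the coordinates of $v$ satisfy
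$$\pi_i=\frac{(\lambda_i+\alpha)^{-1}}{\sum_j(\lambda_j+\alpha)^{-1}},\qquad|v_i|^2=\frac{|y_i|^2(\lambda_i+\alpha)^{-2}}{\sum_j|y_j|^2(\lambda_j+\alpha)^{-2}},$$
and the phases of the $v_i$ do not depend on $\alpha$. These are rational functions of degree at most $2L$ with values in $[0,1]$. Each is constant or takes every value at most $2L$ times. Thus each $\pi_i$ and $|v_i|$ has total variation at most $2L$, and the curve $\alpha\mapsto(\pi,v)$ has $\ell_1$ length at most $4L^2$, whatever the spectrum is.

The part of this curve where $\nu\ge C_0\log L$ therefore contains an $L^{-4}$-net of at most $5L^6$ points. The net does not depend on $U$. Lemma 3 holds at all its points except with probability $5L^6(L+1)L^{-20}\le L^{-2}$.

Moving to the nearest net point changes $1/\nu=\max_i\pi_i$ by at most $L^{-4}$, and each $\delta_l$ by at most $L^{-3}$. It changes the left side of (18) by at most $CL^{-3}$. Hence (18), with a larger constant, and $\min_l\delta_l\ge-1/2$ hold for every admissible $\alpha$. Substituting into (16) and using (5) proves (7). ∎

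## Appendix C: Proof of Proposition 3

We first bound $\sigma$, then isolate the leading fluctuation, and finally prove that it is Gaussian.

When $\|S\|\le b$, we have $\nu\ge L\alpha/(\alpha+b)$, so $L\sigma^2\le C$. Since $0\prec D\preceq I$, the quantity $L\sigma^2$ is at least the empirical variance of the eigenvalues of $D$. This is at least $\alpha^2/(\alpha+b)^4$ times the corresponding variance for $G_0$, which in turn is at least
$$\frac1L\sum_{k\ne l}|(G_0)_{kl}|^2=\frac1{L^2}\sum_{k\ne l}\frac{|x_k^H(I-ss^H)x_l|^2}L.$$
The summands on the right have means bounded below and bounded second moments. Summands with disjoint indices are independent, so the whole expression has variance $O(1/L)$. This proves the first claim.

It now suffices to fix any sequence of matrices $X$ with $\nu\ge\varepsilon L$ and $L\sigma^2\ge\varepsilon$, and to use the rotation of Appendix B. By Lemma 3, (16) holds with probability tending to one. By (19),
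$$\Psi=-2\langle r^2\delta\rangle+3\langle r^2\delta^2\rangle+O_P(L^{-3/2}).$$
The squared gradient of $\langle r^2\delta^2\rangle$ is at most $C\langle r^2\delta^4+r^4\delta^2z^2/\nu\rangle$, whose mean is $O(L^{-2})$. Thus (17) and (20) give $\langle r^2\delta^2\rangle=\sigma^2+O_P(L^{-3/2})$.

For the linear term, let $g=U^Hv$ and $B=\operatorname{diag}(r_l^2-1)$, where $r_l^2=L|g_l|^2$. Then $\operatorname{Tr}B=0$ and $\langle r^2\delta\rangle=\operatorname{Tr}(BU^H\Pi U)$. Representing $g$ as a normalized Gaussian vector gives
$$g^HBg=\|B\|_F^2/L=1+o_P(1),\qquad\|Bg\|=O_P(1),\qquad\|B\|=O_P(\log L).$$

Put $n=L-1$, and let $V_v,V_g$ be isometries from $\mathbb C^n$ onto $v^\perp,g^\perp$. Given $g$, we have $U=vg^H+V_vWV_g^H$, where $W$ is an $n\times n$ Haar unitary matrix. Let $B_1$ and $\Pi_1$ be the traceless parts of $V_g^HBV_g$ and $V_v^H\Pi V_v$. Then
$$\langle r^2\delta\rangle=\Big(1+\frac1n\Big)(g^HBg)(v^H\Pi v)+2\operatorname{Re}(v^H\Pi V_vWV_g^HBg)+Y,$$
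where $Y=\operatorname{Tr}(B_1W^H\Pi_1W)$. The middle term has conditional second moment at most $4\|\Pi\|^2\|Bg\|^2/n=O_P(L^{-3})$.

The unitary group acts irreducibly on traceless matrices by conjugation. Schur orthogonality therefore gives
$$\tau^2:=\mathbb E[Y^2\mid g]=\frac{\|B_1\|_F^2\|\Pi_1\|_F^2}{n^2-1}=\frac{\sigma^2}L(1+o_P(1)).$$
Substitution into (16) yields
$$\Delta=\beta-2Y+o_P(1/L). \tag{21}$$

We now apply the idea of [16], conditionally on $g$. An orthonormal basis $\{E_j\}$ of the skew-Hermitian matrices satisfies $\sum_jE_jKE_j=-(\operatorname{Tr}K)I$ for every $K$. Differentiating along $We^{tE_j}$ shows that the Laplacian of $Y$ is $-2nY$, and that
$$\|\nabla Y\|_F=\|B_1W^H\Pi_1W-W^H\Pi_1WB_1\|_F.$$
This function is $4\|B_1\|\|\Pi_1\|$-Lipschitz in $W$. By (17), its variance is $O_P(L^{-3}\log^2L)$. Its mean square is $2n\tau^2$, which is of order $1/L$. Hence
$$\mathbb E\left[\left|\frac{\|\nabla Y\|_F^2}{2n\tau^2}-1\right|\ \middle|\ g\right]=o_P(1).$$
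For $\chi(t)=\mathbb E[e^{itY/\tau}\mid g]$, integration by parts gives
$$\chi'(t)=-t\,\mathbb E\left[\frac{\|\nabla Y\|_F^2}{2n\tau^2}e^{itY/\tau}\ \middle|\ g\right]=-t\chi(t)+o_P(1),$$
uniformly on bounded intervals. Therefore $\chi(t)\to e^{-t^2/2}$ in probability. Together with (21), this proves the limit law.

Finally, put $k=\widehat{\mathcal J}/\mathcal J_{\rm AE}$, which is a function of $S$. The event in (8) confines $1+\Delta$ to the interval with endpoints $k(1\pm\varepsilon_L/L)$. If $k>3$, this forces $\Delta>1$ for large $L$, an event of vanishing probability. If $k\le3$, the interval has length $o(1/L)$, and its conditional probability vanishes by the limit law. This proves (8). ∎
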